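\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of the Linear Programming Characterization\\
for the Super-Stable Roommates Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In the stable roommates problem with ties, an even number of agents must be paired according to weak preference orders. Extending a theorem of Teo and Sethuraman, Kamiyama showed that an instance on a complete graph has a super-stable matching exactly when a certain system of linear inequalities is feasible. We give a short, self-contained proof of this theorem for the same system. A fractional solution defines a directed graph on the agents, and we read off a super-stable matching from the order of its strongly connected components. If this rule fails, then a single directed path gives a violated inequality.
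\end{abstract}

\section{Introduction}

The stable roommates problem asks for a stable matching in a graph that need not be bipartite. Gale and Shapley~\cite{GaleS62} observed that there may be none, and Irving~\cite{Irving85} showed how to decide existence in polynomial time by a combinatorial method. In bipartite graphs, stable matchings also have a linear description~\cite{Rothblum92,VandeVate89}, whose non-bipartite analogue was studied in~\cite{AbeledoR94}. Teo and Sethuraman~\cite{TeoS98} added odd cycle inequalities to it. For strict preferences in a complete graph, they proved that the resulting system is feasible exactly when a stable matching exists.

When ties are allowed, a matching is super-stable if no pair outside it is weakly preferred by both of its members. Combinatorial algorithms for finding such a matching are given in~\cite{FleinerIM07,FleinerIM11,IrvingM02}. Kamiyama~\cite{Kamiyama25} extended the theorem of Teo and Sethuraman to super-stability in complete graphs (Theorem~\ref{thm:main} below), and later treated strong stability by a different linear programming method~\cite{Kamiyama25b}. This paper gives a simpler proof of Theorem~\ref{thm:main}. The only earlier proof that we know is the one in~\cite{Kamiyama25}.

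That proof, which follows~\cite{TeoS98}, assigns to each vertex its median edge in a fractional solution. It splits the median edges into a matching and disjoint cycles, shows that the cycles are even, and determines which other edges might block. It then proves that all these edges together form a bipartite graph. For this, an algorithm splices median cycles into a hypothetical odd cycle until a violated inequality appears.

We also use the median edges, but we round differently. One threshold condition describes all the relevant edges, and the remaining choice is a $2$-satisfiability problem, which we settle by ordering strongly connected components. The only obstruction is a directed path, and this path, written out edge by edge, is already the closed walk of a violated inequality. Hence we need no cycle decomposition, no classification of blocking edges, no splicing, and no proof of bipartiteness. The argument also shows that, among the closed walk inequalities, those of odd length less than twice the number of vertices suffice.

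Several ingredients are borrowed. Lemmas~\ref{lem:necessity} and~\ref{lem:tight} are Lemmas~1 and~2 of~\cite{Kamiyama25}, and we reprove both. The second goes back to the self-duality results in~\cite{AbeledoR94,HuG21,RothRV93}. Our proof of it is the self-duality calculation written as a direct count; as we recall, such a count is used for strict preferences in~\cite{TeoS98}. The edge set $F$ in Section~\ref{sec:proof} is the edge set of the graph $H$ in~\cite{Kamiyama25}, defined more directly, and it has the first-choice/last-choice structure of Irving's reduced lists~\cite{Irving85}. The rule based on strongly connected components is due to Aspvall, Plass, and Tarjan~\cite{AspvallPT79}, and links between roommates problems and $2$-satisfiability are well known~\cite{Feder92,FleinerIM07}. What we contribute is the use of this rule to round a fractional solution (Lemmas~\ref{lem:cut} and~\ref{lem:round}).

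\section{Preliminaries}

We keep the notation of~\cite{Kamiyama25}. Write $\mathbb{R}_+$ for the non-negative reals, $[k]$ for $\{1,\dots,k\}$, and $x(W)$ for $\sum_{e\in W}x(e)$.

Let $G=(V,E)$ be a complete graph with a positive even number of vertices. For $F\subseteq E$ and $v\in V$, the set of edges of $F$ containing $v$ is denoted by $F(v)$. Each vertex $v$ has a complete and transitive relation $\succsim_v$ on $E(v)$, with strict part $\succ_v$ and indifference part $\sim_v$. For $e\in E(v)$, put
\[
E[\succ_v e]\coloneqq\{f\in E(v)\mid f\succ_v e\},\qquad
E[e\succsim_v]\coloneqq\{f\in E(v)\mid e\succsim_v f\}.
\]
These two sets partition $E(v)$.

\begin{definition}
A \emph{matching in $G$} is a set $\mu\subseteq E$ that has exactly one edge, denoted by $\mu(v)$, at each vertex $v$. An edge $e\notin\mu$ \emph{weakly blocks} $\mu$ if $e\succsim_v\mu(v)$ at both ends $v$ of $e$. A matching with no weakly blocking edge is \emph{super-stable}.
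\end{definition}

A \emph{closed walk of length $k$} is a sequence $(v_0,v_1,\dots,v_k)$ with $v_k=v_0$ such that $e_i\coloneqq\{v_{i-1},v_i\}$ is an edge for each $i\in[k]$. Vertices and edges may repeat, and indices are read modulo $k$.

\begin{definition}
A closed walk is \emph{dangerous} if $e_{i+1}\succsim_{v_i}e_i$ for all $i\in[k]$.
\end{definition}

Let $\mathcal{D}$ consist of the dangerous closed walks that traverse each edge at most $4|E|$ times. The polytope ${\bf P}$ consists of all $x\in\mathbb{R}_+^E$ such that
\begin{align}
x(E(v))&=1 &&(\forall v\in V),\label{eq:degree}\\
x(e)+\sum_{v\in e}x(E[\succ_v e])&\ge 1 &&(\forall e\in E),\label{eq:stable}\\
\sum_{i\in[k]}x(E[e_i\succsim_{v_i}]\setminus\{e_{i+1}\})&\le\lfloor k/2\rfloor
&&(\forall (v_0,\dots,v_k)\in\mathcal{D}).\label{eq:walk}
\end{align}

\begin{theorem}[Kamiyama~\cite{Kamiyama25}]\label{thm:main}
The graph $G$ has a super-stable matching if and only if ${\bf P}\neq\emptyset$.
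\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We begin with the easy direction.

\begin{lemma}\label{lem:necessity}
The characteristic vector of a super-stable matching $\mu$ belongs to ${\bf P}$.
\end{lemma}
\begin{proof}
Condition \eqref{eq:degree} is clear. Condition \eqref{eq:stable} holds because every edge $e\notin\mu$ has an end $v$ with $\mu(v)\succ_v e$. In \eqref{eq:walk}, each term is $0$ or $1$. If the terms $i$ and $i+1$ were both $1$, then we would have
\[
e_{i+1}\neq\mu(v_i),\qquad
e_{i+1}\succsim_{v_i}e_i\succsim_{v_i}\mu(v_i),\qquad
e_{i+1}\succsim_{v_{i+1}}\mu(v_{i+1}),
\]
and $e_{i+1}$ would weakly block $\mu$. So no two cyclically consecutive terms are $1$, and the sum is at most $\lfloor k/2\rfloor$.
\end{proof}

For the converse, fix $x\in\mathbb{R}_+^E$ satisfying \eqref{eq:degree} and \eqref{eq:stable}. We will find either a violated inequality in \eqref{eq:walk} or a super-stable matching. Abbreviate $a_v(e)\coloneqq x(E[\succ_v e])$, and call an edge $e$ \emph{positive} if $x(e)>0$.

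\begin{lemma}\label{lem:tight}
Every positive edge satisfies \eqref{eq:stable} with equality, and no vertex is indifferent between two distinct positive edges.
\end{lemma}
\begin{proof}
Expanding $x(E(v))^2$ and discarding the products of distinct edges that are tied at $v$ gives the first inequality in
\[
|V|=\sum_{v\in V}x(E(v))^2
\ge\sum_{v\in V}\sum_{e\in E(v)}x(e)\bigl(x(e)+2a_v(e)\bigr)
=2\sum_{e\in E}x(e)\Bigl(x(e)+\sum_{v\in e}a_v(e)\Bigr)
\ge 2x(E)=|V|.
\]
The second inequality is \eqref{eq:stable}. Both must be equalities, and this gives the two assertions.
\end{proof}

The matching will be chosen from the set
\[
F\coloneqq\{e\in E\mid a_v(e)\le 1/2\text{ at both ends $v$ of $e$}\}.
\]

\begin{lemma}\label{lem:permutation}
There is a permutation $m$ of $V$ such that, for each $v\in V$, the pair $d(v)\coloneqq\{v,m(v)\}$ is a positive edge in $F$ with the following properties.
\begin{description}
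\item[(i)] $d(v)\succ_v f$ for all $f\in F(v)\setminus\{d(v)\}$.
\item[(ii)] $f\succsim_{m(v)}d(v)$ for all $f\in F(m(v))$.
\end{description}
\end{lemma}
\begin{proof}
Let $w\in V$. By Lemma~\ref{lem:tight}, $w$ ranks its positive edges strictly. Add up their values from best to worst, and let $e=\{v,w\}$ be the edge at which the total first exceeds $1/2$. Then
\[
a_w(e)\le 1/2<a_w(e)+x(e).
\]
Since \eqref{eq:stable} is tight for $e$, we get $a_v(e)<1/2$. In particular, $e\in F$.

If $e\succ_w f$, then $a_w(f)\ge a_w(e)+x(e)>1/2$, so $f\notin F$. Thus $e$ is a worst edge of $F(w)$.

Next, let $f=\{u,v\}\neq e$ satisfy $f\succsim_v e$. Either $f\succ_v e$, or $f\sim_v e$ and $x(f)=0$ by Lemma~\ref{lem:tight}. In both cases $x(f)+a_v(f)\le a_v(e)<1/2$. Now \eqref{eq:stable} gives $a_u(f)>1/2$, so $f\notin F$. Thus $e$ is the unique best edge of $F(v)$.

In particular, $v$ determines $e$, and hence $w$. So the map $w\mapsto v$ is a permutation of $V$, and we take $m$ to be its inverse.
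\end{proof}

Let $D$ be the directed graph on $V$, with loops allowed, that has the two arcs
\[
(v,m(w))\quad\text{and}\quad(w,m(v))\qquad\text{for each }\{v,w\}\in F.
\]
The arc $(v,m(w))$ expresses an implication: if $v$ receives its worst edge in $F$, then $w$ should receive its best edge $d(w)$, and so $m(w)$ receives its worst.

\begin{lemma}\label{lem:cut}
If $D$ has a directed path from $m(v)$ to $v$ for some $v\in V$, then $x$ violates \eqref{eq:walk} for a closed walk in $\mathcal{D}$ of odd length less than $2|V|$.
\end{lemma}
\begin{proof}
Take such a path $u_0,u_1,\dots,u_\ell$ with distinct vertices. Since $m(v)\neq v$, we have $1\le\ell<|V|$. Define $w_j$ by $m(w_j)=u_j$. Then $w_0,\dots,w_\ell$ are distinct, $w_0=v=u_\ell$, and $\{u_{j-1},w_j\}\in F$ for $j\in[\ell]$. Hence
\[
C\coloneqq(w_0,u_0,w_1,u_1,\dots,w_\ell,u_\ell)
\]
is a closed walk in $F$ of length $2\ell+1<2|V|\le 4|E|$.

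The walk $C$ never uses the same edge twice in succession. Except at the closing vertex $u_\ell=w_0$, this follows from $w_j\neq w_{j+1}$ and $u_j\neq u_{j+1}$. If it failed at the closing vertex, then $w_\ell=u_0$, and so $d(u_0)=d(w_0)$. By Lemma~\ref{lem:permutation}, this edge would be both the unique best edge and a worst edge of $F(u_0)$, and hence its only edge. But $F(u_0)$ contains both $\{u_0,w_0\}$ and $\{u_0,w_1\}$.

Now consider a visit of $C$ to a vertex $z$, entering by $e$ and leaving by $f\neq e$.
\begin{itemize}
\item At a visit $z=w_j$, we have $f=d(z)$. So $f\succ_z e$ by Lemma~\ref{lem:permutation}(i).
\item At a visit $z=u_j$, we have $e=d(w_j)$. So $f\succsim_z e$ by Lemma~\ref{lem:permutation}(ii). If $f\sim_z e$, then $x(f)=0$ by Lemma~\ref{lem:tight}, because $e$ is positive.
\end{itemize}
Thus $C\in\mathcal{D}$. Moreover, in both cases, deleting $f$ from $E[e\succsim_z]$ does not change its $x$-value. Since $e\in F$,
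\[
x(E[e\succsim_z]\setminus\{f\})=1-a_z(e)\ge 1/2.
\]
The left side of \eqref{eq:walk} for $C$ is therefore at least $\ell+1/2$, while the right side is $\ell$.
\end{proof}

\begin{lemma}\label{lem:round}
If there is no $v\in V$ such that $D$ has a directed path from $m(v)$ to $v$, then $G$ has a super-stable matching.
\end{lemma}
\begin{proof}
Number the strongly connected components of $D$ in topological order, and let $c(v)$ be the number of the component containing $v$. Then $c(v)\neq c(m(v))$ for all $v$ by assumption, and
\begin{equation}\label{eq:order}
c(v)\le c(m(w))\qquad\text{whenever }\{v,w\}\in F.
\end{equation}
Taking $w=m(v)$ gives $c(v)\le c(m(m(v)))$. The two sides have the same sum over $v\in V$, so equality holds for every $v$. Consequently, the set
\[
A\coloneqq\{v\in V\mid c(v)<c(m(v))\}
\]
contains exactly one of $v$ and $m(v)$ for every $v$. Hence $m$ maps $A$ bijectively onto $V\setminus A$, and $\mu\coloneqq\{d(v)\mid v\in A\}\subseteq F$ is a matching in $G$.

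Let $e=\{v,w\}\notin\mu$. If $e\notin F$, then at one end, say $v$, we have $a_v(e)>1/2\ge a_v(\mu(v))$, and so $\mu(v)\succ_v e$. If $e\in F$, then $e$ has an end in $A$, since otherwise \eqref{eq:order} would give
\[
c(v)\le c(m(w))<c(w)\le c(m(v))<c(v).
\]
If, say, $v\in A$, then $\mu(v)=d(v)\succ_v e$ by Lemma~\ref{lem:permutation}(i). In neither case does $e$ weakly block $\mu$.
\end{proof}

If $x\in{\bf P}$, then Lemma~\ref{lem:cut} shows that the hypothesis of Lemma~\ref{lem:round} holds, so $G$ has a super-stable matching. Together with Lemma~\ref{lem:necessity}, this proves Theorem~\ref{thm:main}.\qed

\medskip

The converse direction used \eqref{eq:walk} only for the walks in Lemma~\ref{lem:cut}. Theorem~\ref{thm:main} therefore remains true when $\mathcal{D}$ is replaced by the set of dangerous closed walks of odd length less than $2|V|$.

\section{Polynomial-Time Solvability}

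Kamiyama~\cite[Section~4]{Kamiyama25} also solves the separation problem for ${\bf P}$, by computing a minimum-cost odd directed cycle, and deduces that a super-stable matching in $G$ can be found in polynomial time when one exists. We do not reprove the separation result, which is not part of Theorem~\ref{thm:main}. The algorithmic consequence, however, follows from Section~\ref{sec:proof} without it.

Given a rational vector $x$, first check non-negativity, \eqref{eq:degree}, and \eqref{eq:stable}. If they hold, then construct $F$, $m$, and $D$, and apply Lemma~\ref{lem:cut} or Lemma~\ref{lem:round}. In polynomial time, this procedure returns either a constraint of ${\bf P}$ violated by $x$ or a super-stable matching.

We use the following theorem~\cite[Section~6.4]{GrotschelLS93}. Suppose that a rational polyhedron is given by a separation oracle, together with a bound $\varphi$ on the encoding length of each inequality in some system defining it. Then one can find a point of the polyhedron, or decide that it is empty, in oracle time polynomial in $\varphi$ and the dimension.

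For ${\bf P}$, all coefficients and right sides are integers of absolute value at most $4|E|^2$, so $\varphi$ is polynomial in $|V|$. Run this algorithm on ${\bf P}$, answer its queries with the procedure above, and stop as soon as a super-stable matching is returned. Until then, every answer is a valid answer of a separation oracle. If the algorithm outputs a point of ${\bf P}$, then the procedure turns that point into a super-stable matching. If it reports that ${\bf P}=\emptyset$, then no super-stable matching exists by Lemma~\ref{lem:necessity}.

\end{document}
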